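# OPTIMAL SEARCH IN THE PRESENCE OF MANY SPATIALLY CORRELATED FALSE TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary target is sought, by broad search and interruptible contact investigation, among false targets which have an intensity function, a mean number $N$, and arbitrary spatial dependence. Plans may use everything observed. We assume that the sensors do not vary with location, that broad search treats all objects alike and has exponentially decaying miss probability, that identification times have finite means, and that travel is free. The least mean search time is given by a formula in the Palm distributions of the false targets, up to an additive term logarithmic in the second moment of their number. This formula relates the search time to Bose–Einstein condensation. For a stationary ergodic field of increasing density, the least mean time divided by $N$ has an explicit limit. The limit is largest exactly for the Poisson field, and vanishes exactly when the field is singular to its reduced Palm distribution. For bounded target densities we find two sublinear laws. For the spherical ensemble the time is asymptotic to an explicit multiple of $N^{3/4}/\sqrt{\log N}$. For the circular $\beta$-ensemble it is of order $N^{1-\beta/4}/\sqrt{\log N}$ when $\beta<4$. If a finite sweep contacts every object, it is of order $\sqrt{\log N}$ when $\beta=4$ and is bounded when $\beta>4$.

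## 1. Introduction

Stone, Stanshine and Persinger [24], continuing [23], showed how to divide effort between broad search and contact investigation so as to minimize the mean time to find a target. Their false targets are Poisson-distributed. Their class $\Phi$ of plans makes no use of the pattern of contacts, a restriction which they point out is not the most natural. In this paper both restrictions are removed, and the combination changes the order of magnitude of the answer. If the false targets repel one another, the target is a contact which does not fit the pattern, and it can be found after investigating a vanishing fraction of the others. In exchange for this generality we take the sensors to be the same everywhere, and our results are sharp when false targets are numerous.

Dobbie [4] showed that an optimal plan generally depends on the false targets already found, and formulated the problem for a bounded number of them. Semiadaptive plans, which repeatedly update a nonadaptive solution, are treated by Stone [22, Chap. VI] and McCray [19]. Outside search theory, Holroyd and Soo [11] and Ghosh and Peres [8] study whether an added point makes a point process singular to its original law. A statistic of Dyson has been used to look for spurious levels in nuclear spectra [18]. We know of no earlier determination of the effort needed to find the added point in such a field.

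The region $R$ is a Borel set in Euclidean space, a circle, or a sphere. Its volume element $dx$ is normalized to total mass one. The target location $X$ has density $f$. The false targets form a simple point process $\Xi$ in $R$, independent of $X$, with intensity function $\delta$. Put

$$Y=\Xi\cup\{X\},\qquad N=E|\Xi|>0,\qquad K=E|Y|^2<\infty .$$

An object $y\in Y$ becomes a *contact* when the broad search effort density at $y$ reaches a threshold $Z_y$ with distribution function $b$. Its position is then known. Applying the effort density $m$ takes time $\int m(x)\,dx/U$. A contact is *identified* when the time spent investigating it reaches $W_y$. The distribution function of $W_y$ is $a$ for the target and $A$ for a false target. Given $X$ and $\Xi$, all the $Z_y$ and $W_y$ are independent. We assume throughout that

$$\begin{aligned}&\text{(a) } b \text{ is continuous, } b(0)=0, \text{ and } 1-b(z)\le Ce^{-cz}\text{ for some } c,C>0;\\ &\text{(b) } a(0)=A(0)=0, \text{ and } a \text{ and } A \text{ have finite means.}\end{aligned}\tag{1.1}$$

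A *plan* is any nonanticipating rule, possibly randomized, for dividing time between broad search and the investigation of contacts. Investigations may be interrupted and resumed at no cost. Let $\mu$ be the expected time spent on broad search and on false targets before the target is identified, with $\mu=\infty$ unless it is identified with probability one. As in [24], this omits the constant $EW_X$. Let $\mu^*$ be the infimum of $\mu$ over all plans.

Define $\alpha(u)=\int_0^u(1-A(r))\,dr$ and $T=\alpha(\infty)$. Let $\hat a$ be the least concave function on $[0,T]$ such that $\hat a(\alpha(u))\ge a(u)$ for $0\le u\le\infty$. It increases continuously from $0$ to $1$. Let $\zeta$ be its derivative. Under conditions (2.1) of [24] one has $\zeta(\alpha(u))=a'(u)/(1-A(u))$, and under conditions (2.2) of [24] one has $\zeta=1/T$. Put

$$G(p,q)=\int_0^T\!\!\int_0^T\min\{p\zeta(u),q\zeta(v)\}\,du\,dv,\qquad G_1=G(1,1),\qquad h=\Big(\int_0^T\sqrt\zeta\Big)^2 .$$

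The function $G$ is nondecreasing, concave, and homogeneous of degree one, and

$$G_1\min(p,q)\le G(p,q)\le h\sqrt{pq}.\tag{1.2}$$

For $x\in Y$ let $w_x=\Pr\{X=x\mid Y\}$. The central quantity of the paper is

$$V=\tfrac12E\sum_{x\ne y\in Y}G(w_x,w_y),\tag{1.3}$$

where the sum is over ordered pairs.

To compute $V$ we use the *reduced Palm distribution* $P_y$. This is the law of the other false targets given that there is one at $y$. It is defined by Campbell's formula [3]

$$E\sum_{y\in\Xi}\varphi(y,\Xi\setminus y)=\int\!\!\int\varphi(y,\xi)P_y(d\xi)\,\delta(y)\,dy .$$

If $\Gamma$ is homogeneous of degree one, then $\int\Gamma(dM,dM')$ denotes the integral of $\Gamma$ applied to the densities of the measures $M,M'$. It does not depend on the dominating measure.

**PROPOSITION 1.1.** *If $\Gamma$ is continuous on $[0,\infty)^2$ and homogeneous of degree one, then*

$$E\sum_{x\ne y\in Y}\Gamma(w_x,w_y)=\int_R\!\int_R\!\int\Gamma\big(f(x)\delta(y)\,dP_y,\;f(y)\delta(x)\,dP_x\big)\,dx\,dy.\tag{1.4}$$

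*Proof.* Let $M(dx,dy,d\xi)=f(x)\delta(y)P_y(d\xi)\,dx\,dy$, and let $M'$ be its image under the exchange of $x$ and $y$. Define a measure $\mathcal C$, symmetric in $x$ and $y$, by $\int\varphi\,d\mathcal C=E\sum_{x\ne y\in Y}\varphi(x,y,Y\setminus\{x,y\})$. Conditioning on $Y$ gives

$$\int\varphi\,dM=E\sum_{y\in\Xi}\varphi(X,y,\Xi\setminus y)=\int\varphi\,w_x\,d\mathcal C .$$

Thus $dM=w_x\,d\mathcal C$ and $dM'=w_y\,d\mathcal C$, and both sides of (1.4) equal $\int\Gamma(dM,dM')$. ∎

## 2. Summary

Section 3 contains two theorems valid for every false target distribution allowed in § 1. Theorem 3.1 shows that

$$V\le\mu^*\le V+O(1+\log K)$$

and describes plans which achieve the upper bound. For Poisson false targets with $\delta\equiv N$, all the $P_y$ coincide, and $V=Nv_P$, where

$$v_P=\tfrac12\iint G(f(x),f(y))\,dx\,dy>0.$$

The mean time of a plan in $\Phi$ depends on the false targets only through $\delta$ (see (1.6) of [24]). Every such plan therefore needs time at least $Nv_P$ when $\delta\equiv N$, whatever the dependence among the false targets.

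Theorem 3.2 identifies what makes a search this slow. Define

$$\gamma(x,y)=\sqrt{\delta(x)\delta(y)}\int\sqrt{dP_x\,dP_y},\qquad N_0(f)=\iint\sqrt{f(x)}\,\gamma(x,y)\sqrt{f(y)}\,dx\,dy .$$

If $\Xi$ has exactly $N$ points with symmetric joint density $\Psi^2$, $\Psi\ge0$, then $\gamma(x,y)=N\int\Psi(x,\xi)\Psi(y,\xi)\,d\xi$. This is the one-particle density matrix of the Bose gas with wave function $\Psi$, and $N_0(f)$ is the mean number of particles in the state $\sqrt f$. The two theorems show that $1+\mu^*$ and $1+N_0(f)$ agree within a factor $O(1+\log K)$. They also show that, when $\log K=o(N)$, the search takes time of order $N$ if and only if $N_0(f)$ is of order $N$. The latter is Bose–Einstein condensation, in the sense of Penrose and Onsager [20], in the state $\sqrt f$.

In § 4 we find $\lim\mu^*/N$ for every stationary ergodic field with locally finite second moments. The limit equals $v_P$ only for the Poisson field. It is zero for every number rigid field.

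In § 5 we find the growth of $\mu^*$, for bounded $f$, in two standard models of repulsion. For the spherical ensemble and a uniformly distributed target, Theorem 5.1 gives

$$\mu^*\sim c_*\,h\,\frac{N^{3/4}}{\sqrt{\log N}},\qquad c_*\approx0.658 .$$

For the circular $\beta$-ensemble, Theorem 5.3 locates a transition at $\beta=4$. Beyond it, if a finite sweep contacts every object, an arbitrarily large number of false targets causes only a bounded delay.

## 3. Optimization theorems

We first describe a family of investigation rules. A *staging* is a finite sequence $0=u_0<\dots<u_l=\infty$ such that the increments $\Delta\alpha_j=\alpha(u_j)-\alpha(u_{j-1})$ are positive and the ratios $\zeta_j=\Delta a_j/\Delta\alpha_j$ decrease. Let $\zeta^\circ$ be the step function equal to $\zeta_j$ between $\alpha(u_{j-1})$ and $\alpha(u_j)$. Let $G^\circ$ be formed from $\zeta^\circ$ as $G$ is from $\zeta$.

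Stagings approximate $\zeta$ arbitrarily well. Take the upper convex hull of the points $(\alpha(u),a(u))$ for $u$ in a finite set containing $0$ and $\infty$; its vertices give a staging. As the finite set increases to a dense one, the hull increases to $\hat a$. The slopes then converge almost everywhere, and in $L^1$ by Scheffé's lemma. Moreover,

$$|G^\circ(p,q)-G(p,q)|\le(p+q)\,T\,\|\zeta^\circ-\zeta\|_1.\tag{3.1}$$

Suppose that each contact $y$ has a score $\pi_y$. Stage $(y,j)$ raises the time spent on $y$ from $u_{j-1}$ to $u_j$, and is abandoned or skipped once $y$ is identified. The *staged rule* performs the stages in decreasing order of the *priority* $\pi_y\zeta_j$. Ties are broken by a random ordering of the contacts, and then by $j$. If all objects have been contacted, then given the positions, the scores and the ordering, the mean time spent on false targets is

$$\sum_{y\in\Xi}\sum_{i,j}\Delta a_i\,\Delta\alpha_j\,1\{(y,j)\text{ precedes }(X,i)\}.\tag{3.2}$$

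For a fixed list of contacts this is an index rule of the kind introduced by Sevcik [21] and Gittins [10]. The pairwise accounting used next is also familiar from scheduling.

**THEOREM 3.1.** *For every $z>0$,*

$$V\le\mu^*\le V+\frac{z+EZ_X}{U}+TK(1-b(z)).$$

*In particular $\mu^*-V\le C(1+\log K)$, where $C$ depends only on $b$, $U$ and $T$. If $b(z)=1$ for some finite $z$, then $\mu^*-V\le C$.*

*Proof.* Consider a plan with $\mu<\infty$. Condition on $Y$, on the thresholds of all its points, and on the randomization of the plan. The probability that $X=x$ is still $w_x$. Fix distinct $x,y\in Y$, and let $D_{xy}$ be the mean time spent on $y$ given that $X=x$. It suffices for the lower bound to show that

$$w_xD_{xy}+w_yD_{yx}\ge G(w_x,w_y).\tag{3.3}$$

The identification times of the remaining points have the same law whether $X=x$ or $X=y$, so we may fix them too. Run the plan as though neither $x$ nor $y$ were ever identified. Let $\sigma_x(u)\le\infty$ be the first time at which $x$ has received investigation $u$ in this run, and define $\sigma_y$ likewise.

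Suppose that $X=x$, $W_x=u$ and $W_y=v$. The actual run agrees with this one until time $\min\{\sigma_x(u),\sigma_y(v)\}$, which is almost surely finite. The time spent on $y$ is therefore $\int_0^v1\{\sigma_y(r)\le\sigma_x(u)\}\,dr$. Averaging,

$$D_{xy}=\iint1\{\sigma_y(r)\le\sigma_x(u)\}\,\alpha(dr)\,a(du).$$

The integrand is nondecreasing in $u$, and $a\le\hat a\circ\alpha$. Hence replacing $a(du)$ by $\zeta(\alpha(u))\alpha(du)$ cannot increase the integral. Treat $D_{yx}$ in the same way. For each $(u,r)$, at least one of $\sigma_y(r)\le\sigma_x(u)$ and $\sigma_x(u)\le\sigma_y(r)$ holds. The left side of (3.3) is thus at least

$$\iint\min\{w_x\zeta(\alpha(u)),\,w_y\zeta(\alpha(r))\}\,\alpha(du)\,\alpha(dr)=G(w_x,w_y).$$

For the upper bound, sweep $R$ uniformly to effort density $z$. Compute the weights $w$ as though the contacts were all of $Y$, and use the staged rule with $\pi=w$. If the target is not among the contacts, resume the uniform sweep and identify each new contact at once. Broad search takes time at most $(z+Z_X)/U$.

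If the first sweep contacts all of $Y$, then by (3.2) the pair $\{x,y\}$ contributes

$$\sum_{i,j}\Delta\alpha_i\Delta\alpha_j\min\{w_x\zeta_i,w_y\zeta_j\}=G^\circ(w_x,w_y)$$

to the conditional mean time spent on false targets. Otherwise that mean time is at most $T|Y|$. Given $Y$, this second case has probability at most $|Y|(1-b(z))$. Taking expectations and refining the staging, we obtain the upper bound from (3.1). The last assertions follow from (1.1) on choosing $z$. ∎

**THEOREM 3.2.** *We have*

$$G_1\max\Big\{\frac{N_0(f)^2}{4N},\ \frac{N_0(f)}{1+\log K}-1\Big\}\le V\le\frac h2N_0(f).$$

*Proof.* By Proposition 1.1,

$$N_0(f)=E\sum_{x\ne y}\sqrt{w_xw_y}=E\Big(\sum_x\sqrt{w_x}\Big)^2-1.$$

By (1.2), $G_1V_0\le V\le hN_0(f)/2$, where $V_0=\frac12E\sum_{x\ne y}\min(w_x,w_y)$. Since $E\sum_{x\ne y}\max(w_x,w_y)\le2N$, Schwarz's inequality gives $N_0(f)^2\le4NV_0$.

For the other bound we use the argument of Arikan [1]. With the weights in decreasing order, $1+V_0=E\sum_i iw_{(i)}$ and

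$$\Big(\sum_i\sqrt{w_{(i)}}\Big)^2\le\min\Big\{|Y|,\ (1+\log|Y|)\sum_i iw_{(i)}\Big\}.$$

Since $E[\,|Y|;\,|Y|>K]\le1$, it follows that $N_0(f)\le(1+\log K)(1+V_0)$. ∎

The logarithmic gap in Theorem 3.2 can be resolved by an exact formula. Write $s=\frac12+it$, let $0^s=0$, and put $J(t)=\int_0^T\zeta^s$. Then $J$ is continuous and $|J(t)|^2\le J(0)^2=h$. Fourier inversion of $e^{-|\ell|/2}$, applied to $\min(p,q)=\sqrt{pq}\,e^{-|\log(p/q)|/2}$, yields

$$G(p,q)=\frac1{2\pi}\int_{-\infty}^\infty p^sq^{\bar s}\,\frac{|J(t)|^2}{\frac14+t^2}\,dt.\tag{3.4}$$

Consequently

$$V=\frac1{4\pi}\int_{-\infty}^\infty Q(t)\frac{|J(t)|^2}{\frac14+t^2}\,dt,\qquad Q(t)=E\sum_{x\ne y}w_x^sw_y^{\bar s}.\tag{3.5}$$

The function $Q$ is the Fourier transform of a finite positive measure. Large values of $t$ will be controlled by the following device, which goes back to Wiener.

**LEMMA 3.3.** *Let $Q$ be nonnegative and the Fourier transform of a finite positive measure. For $d>0$ and $t_0\ge0$,*

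$$\int_{|t|\ge t_0}\frac{Q(t)\,dt}{\frac14+t^2}\le\frac{C_d}{1+t_0}\int_{-d}^dQ(t)\,dt,$$

*where $C_d$ depends only on $d$.*

*Proof.* The function $\varphi(t)=(1-|t|/d)_+$ has a nonnegative Fourier transform. Hence $\int\varphi(t-t')Q(t)\,dt\le\int\varphi Q$ for every $t'$. The integral of $Q$ over any interval of length $d$ is therefore at most $2\int_{-d}^dQ$. Sum over such intervals. ∎

## 4. Optimal search plans for stationary fields

Let $\Xi_\infty$ be a stationary ergodic simple point process in Euclidean $m$-space, with unit intensity and locally finite second moments. Let $P$ be its law, and let $P^!$ be its reduced Palm distribution at the origin, with expectation $E^!$. Take $R=[0,1]^m$ and $\Xi=R\cap L^{-1}\Xi_\infty$, so that $N=L^m$. The density $f$ is fixed and arbitrary.

Let $\rho$ be the density with respect to $P^!$ of the absolutely continuous part of $P$. With $\rho,\rho'$ independent copies under $P^!$, put

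$$v=\tfrac12\iint E\,G\big(f(x)\rho,\,f(y)\rho'\big)\,dx\,dy .$$

The field is *number rigid* if the number of its points in any ball is almost surely a function of the configuration outside the ball. Examples are the Ginibre field and the zeros of the planar Gaussian analytic function [8]; see [7] for others.

**THEOREM 4.1.** *Let $L\to\infty$. The broad search rate $U$ may depend on $L$, provided that $NU\to\infty$. Then $\mu^*/N\to v$. Moreover:*

(i) *$v\le(E^!\sqrt\rho)^2\,v_P\le v_P$, and $v=v_P$ if and only if the field is Poisson;*

(ii) *$v=0$ if and only if $P$ and $P^!$ are mutually singular;*

(iii) *$v=0$ if the field is number rigid.*

*Proof.* We work in the cube $[0,L]^m$, where the target has density $f_L(x)=f(x/L)/N$.

*Lower bound.* For $x\in\Xi_\infty$ write $\rho_x=\rho((\Xi_\infty\setminus x)-x)$. Since $P\ge\rho P^!$, stationarity and Campbell's formula give, for $\varphi\ge0$,

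$$E\varphi(X,\Xi_\infty\cup\{X\})\ge E\sum_{x\in\Xi}f_L(x)\rho_x\,\varphi(x,\Xi_\infty).\tag{4.1}$$

Thus the measure $M$ of Proposition 1.1 dominates the measure $M_0$ defined by

$$\int\varphi\,dM_0=E\sum_{x\ne y\in\Xi}f_L(x)\rho_x\,\varphi(x,y,\Xi\setminus\{x,y\}).$$

By the monotonicity of $G$, and then Jensen's inequality conditional on $\Xi$,

$$2V\ge\int G(dM_0,dM_0')\ge E\sum_{x\ne y\in\Xi}G\big(f_L(x)\rho_x,f_L(y)\rho_y\big).$$

The omitted terms $x=y$ have total expectation $G_1E^!\rho\le G_1$. Let $c(p,k)$ be the length of $\{u:p\zeta(u)>k\}$, so that $G(p,q)=\int_0^\infty c(p,k)c(q,k)\,dk$. With the terms $x=y$ included, the expected sum is

$$\int_0^\infty E\Big(\sum_{x\in\Xi}c(f_L(x)\rho_x,k)\Big)^2dk\ge\int_0^\infty\Big(E\sum_{x\in\Xi}c(f_L(x)\rho_x,k)\Big)^2dk=2Nv .$$

Hence $\mu^*\ge V\ge Nv-G_1/2$.

*Upper bound.* Fix a staging, a radius $r$ and an effort density $z$. Let $\rho^r\in[0,\infty]$ be the likelihood ratio of $P$ to $P^!$ for the configuration in the ball $B_r$ about the origin, taken to be $\infty$ on the singular part. Use the plan of Theorem 3.1 with the scores

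$$\pi_y=f(y/L)\,\rho^r(\text{the other contacts, seen from }y),\qquad 0\cdot\infty=0 .$$

The *ideal score* of an object $y$ is the one obtained by using $\Xi_\infty\setminus y$ in place of the other contacts. We first evaluate (3.2) with ideal scores.

Let $\nu$ be the sum over $j$ of $\Delta\alpha_j$ times the law of $f(x)\rho^r\zeta_j$ under $dx\otimes P^!$. Put $F(k)=\nu(k,\infty)+\frac12\nu\{k\}$ and $F(\infty)=0$. The pair $(X/L,\Xi_\infty-X)$ has law $f\,dx\otimes P$, and $\Delta a_i=\zeta_i\Delta\alpha_i$. So the priority $k$ of the stage which identifies the target has law $k\,\nu(dk)$, apart from a possible atom at $\infty$. Given $k$ and the positions, the mean time spent on false targets is $NF_L(k)$, where

$$F_L(k)=\frac1N\sum_{y\in\Xi}\sum_j\Delta\alpha_j\big(1\{\pi_y\zeta_j>k\}+\tfrac121\{\pi_y\zeta_j=k\}\big).$$

For bounded measurable $\varphi$,

$$\frac1N\sum_{y\in\Xi}\varphi\big(y/L,(\Xi_\infty\setminus y)-y\big)\to\int_RE^!\varphi(x,\cdot)\,dx\quad\text{in }L^1 .$$

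This is the ergodic theorem for point processes [3] when $\varphi$ is the indicator of a box times a function of the configuration. The general case follows by $L^1$ approximation and Campbell's formula. Applying it to open and closed half-lines of priorities, and using monotonicity as in the Glivenko–Cantelli theorem, we get $E\sup_k|F_L(k)-F(k)|\to0$. The ideal mean time divided by $N$ therefore tends to

$$\int kF(k)\,\nu(dk)=\tfrac12\iint\min(k,k')\,\nu(dk)\,\nu(dk').\tag{4.2}$$

This is $v$ with $G^\circ$ and $\rho^r$ in place of $G$ and $\rho$.

Call an object *bad* if it is missed by the first sweep or lies within distance $r$ of a missed object or of the boundary. Call a false target bad also if it lies within distance $r$ of $X$. Objects which are not bad receive their ideal scores. The actual mean time spent on false targets thus exceeds the ideal one by at most

$$T\,E\#\{\text{bad false targets}\}+T\,E[\,|\Xi|;\ X\text{ is bad}].$$

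Since $|\Xi|/N\to1$ in $L^1$, the upper limit of this expression divided by $N$ is at most

$$T\int\big(1-b(z)^{1+|\xi\cap B_r|}\big)\,(P^!+P)(d\xi),$$

which tends to zero as $z\to\infty$. Broad search takes mean time at most $(z+EZ_X)/U=o(N)$. Hence $\limsup\mu^*/N$ is at most (4.2).

As $r\to\infty$, $\rho^r\to\rho$ almost surely under $P^!$, by martingale convergence. The bound $G^\circ(p,q)\le T\sqrt{pq}$ and the inequality $E^!\rho^r\le1$ give uniform integrability. Letting $r\to\infty$ and then refining the staging proves $\limsup\mu^*/N\le v$.

*Assertions (i)–(iii).* By (3.4),

$$v=\frac1{4\pi}\int\Big|\int_Rf^s\Big|^2\,|E^!\rho^s|^2\,\frac{|J(t)|^2}{\frac14+t^2}\,dt ,$$

and $v_P$ is the same integral with $\rho=1$. This gives the inequalities in (i). Equality forces $\rho=1$, that is, $P=P^!$. By the Slivnyak–Mecke theorem [3], this characterizes the Poisson field. Assertion (ii) follows from (1.2).

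For (iii), take a ball containing the cube. Let $\varphi(x,\xi)$ be the indicator that the number of points of $\xi$ in the ball is the number predicted from the outside. The left side of (4.1) is then $0$, and the right side is $E^!\rho$. Hence $\rho=0$ almost surely. ∎

## 5. Optimal search among repelling false targets

Let $R$ be the unit sphere or the unit circle. Let $\Xi$ consist of exactly $N$ points with joint density proportional to

$$\prod_{i<j}|x_i-x_j|^\beta,\tag{5.1}$$

where distance is chordal and $\beta>0$. Then $\delta\equiv N$ and $K=(N+1)^2$. Put $n=N-1$. The distribution $P_x$ is the $n$-point law (5.1) reweighted by $\prod_i|x_i-x|^\beta$, with a normalizing constant independent of $x$. By Proposition 1.1,

$$Q(t)=N\iint f(x)^sf(y)^{\bar s}g(s;x,y)\,dx\,dy,\qquad g(s;x,y)=\int(dP_y)^s(dP_x)^{1-s}.\tag{5.2}$$

Throughout this section $f,a,A,b,U$ are fixed and $N\to\infty$.

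The kernel $Ng(\frac12;\cdot,\cdot)=\gamma$ has a history in physics. Its power-law decay on the circle goes back to Lenard [17] for $\beta=2$, and the form for general $\beta$ is discussed by Forrester and Frankel [6]. The planar exponent was predicted by Girvin and MacDonald [9]. Related moments of characteristic polynomials are estimated in [2] and [25]. We need estimates which are uniform in the points and hold for complex $s$, and we derive them below.

### 5.1. The spherical ensemble

Let $\mathcal G$ denote the Barnes function, which satisfies $\mathcal G(z+1)=\Gamma(z)\mathcal G(z)$.

**THEOREM 5.1.** *Let $R$ be the sphere, let $\beta=2$, and let $f$ be bounded. Then*

$$\mu^*\sim\frac{h\,I(f)}{\sqrt\pi\,\mathcal G(3/2)^2}\,\frac{N^{3/4}}{\sqrt{\log N}},\qquad I(f)=\iint\Big(\frac{2f(x)f(y)}{|x-y|}\Big)^{1/2}dx\,dy .$$

Thus the two identification distributions enter only through $h$. Under conditions (2.1) of [24], $h=(\int_0^\infty\sqrt{a'(1-A)})^2$. For a uniformly distributed target, $I(f)=4/3$.

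We use some classical identities. For a partition $\lambda$, let $H_\lambda$ be the product of its hook lengths, let $(c)_\lambda=\prod_{(i,j)\in\lambda}(c+j-i)$, and let $S_\lambda$ be the Schur polynomial in the eigenvalues of a matrix. A primed sum runs over partitions with at most $n$ parts. Let $\mathbf B$ be an $n\times n$ matrix of independent standard complex Gaussian variables, and put $m(s)=\prod_{k=1}^n\Gamma(k+s)/\Gamma(k)$. For $\operatorname{Re}s\ge0$, a fixed matrix $\mathbf M$, complex $c,d$, and $0\le u<1$,

$$E\big[|\det\mathbf B|^{2s}S_\lambda(\mathbf{BB}^*)\big]=m(s)\,\frac{(n+s)_\lambda(n)_\lambda}{H_\lambda},\tag{5.3}$$

$$E|\det(\mathbf B+\mathbf M)|^{2s}=m(s)\,e^{-\operatorname{tr}\mathbf{MM}^*}\,{\sum}'\frac{(n+s)_\lambda}{(n)_\lambda H_\lambda}S_\lambda(\mathbf{MM}^*),\tag{5.4}$$

$${\sum}'\frac{(c)_\lambda(d)_\lambda}{H_\lambda^2}u^{|\lambda|}=(1-u)^{n(n-c-d)}\,{\sum}'\frac{(n-c)_\lambda(n-d)_\lambda}{H_\lambda^2}u^{|\lambda|},\tag{5.5}$$

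$$\sum_{|\lambda|=k}\frac{(c)_\lambda(d)_\lambda}{H_\lambda^2}=\frac{(cd)_k}{k!}.\tag{5.6}$$

The first two are moment formulas for the central and noncentral complex Wishart distributions; see [12] and [5]. The third is Euler's transformation of ${}_2F_1(c,d;n;uI)$ with matrix argument [5, Chap. XV]. The fourth, in which $(\cdot)_k$ is the rising factorial, is Cauchy's identity for Schur polynomials when $c,d$ are positive integers. It extends to all $c,d$ because both sides are polynomials.

**LEMMA 5.2.** *Let $s=\frac12+it$, $\sigma=|s|^2$, $M_n(t)=|m(s)|^2/n!$, and $u=1-|x-y|^2/4<1$. Then $g(s;x,y)=\sum_{k\ge0}q_ku^k$, where $\sum q_k\le1$ and*

$$0\le q_k\le M_n(t)\,(\sigma)_k/k!,$$

*with equality on the right for $k\le n$.*

*Proof.* Project stereographically so that $x=\infty$ and $y\ge0$. Then $u=y^2/(1+y^2)$, the distribution $P_x$ has planar density proportional to

$$\prod_{i<j}|z_i-z_j|^2\prod_i(1+|z_i|^2)^{-n-2},\tag{5.7}$$

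and $dP_y/dP_x=(1+y^2)^{-n}\prod_i|y-z_i|^2$.

We use a reweighted form of Krishnapur's matrix model [15]. Let $\mathbf A$ be an independent copy of $\mathbf B$, and reweight their law by $|\det\mathbf A|^2/n!$. Integrating out $\mathbf A$ shows that $\mathbf Z=\mathbf A^{-1}\mathbf B$ then has density proportional to $\det(I+\mathbf{ZZ}^*)^{-2n-1}$. Passing to the Schur triangular form contributes the Jacobian $\prod_{i<j}|z_i-z_j|^2$. Let $\mathbf T_k$ be its leading $k\times k$ block, let $\mathbf v$ be the column above $z_k$, and put $D_k=\det(I+\mathbf T_k\mathbf T_k^*)$. Then

$$D_k=D_{k-1}\big(1+|z_k|^2+\mathbf v^*(I+\mathbf T_{k-1}\mathbf T_{k-1}^*)^{-1}\mathbf v\big).$$

Hence $\int D_k^{-n-k-1}d\mathbf v$ is a constant times $(1+|z_k|^2)^{-n-2}D_{k-1}^{-n-k}$. Integrating for $k=n,n-1,\dots$ shows that the eigenvalues of $\mathbf Z$ have the density (5.7). Since $\mathbf B$ and $-\mathbf B$ have the same law, it follows that

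$$n!\,g=E\big[\,|\det\mathbf A|^{2\bar s}\,|\det(\sqrt u\,\mathbf A+\sqrt{1-u}\,\mathbf B)|^{2s}\big],$$

where the expectation is for the original Gaussian law.

Apply (5.4) with $\mathbf M=\sqrt{u/(1-u)}\,\mathbf A$. Absorb the exponential factor by rescaling $\mathbf A$ by $\sqrt{1-u}$, and apply (5.3) term by term; the series converges absolutely for $u<1$. By (5.5), the result is

$$g=M_n(t)(1-u)^{n(n+1)}\,{\sum}'\frac{|(n+s)_\lambda|^2}{H_\lambda^2}u^{|\lambda|}=M_n(t)\,{\sum}'\frac{|(-s)_\lambda|^2}{H_\lambda^2}u^{|\lambda|}.$$

The bounds on $q_k$ now follow from (5.6). Since $|g|\le1$, letting $u\uparrow1$ gives $\sum q_k\le1$. ∎

*Proof of Theorem 5.1.* By Theorem 3.1, $\mu^*-V=O(\log N)$, so it suffices to evaluate (3.5). We have $m(s)=\mathcal G(n+1+s)/(\mathcal G(1+s)\mathcal G(n+1))$. Uniformly for bounded $t$, the asymptotic expansion of $\mathcal G$ gives

$$\log\frac{\mathcal G(n+1+s)}{\mathcal G(n+1)}=\frac s2\log2\pi+\Big(ns+\frac{s^2}2\Big)\log n-ns+o(1).$$

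Together with Stirling's formula, this yields

$$M_n(t)\sim n^{-1/4-t^2}\,|\mathcal G(1+s)|^{-2}.\tag{5.8}$$

Note also that $u$ is uniformly distributed on $[0,1]$ under $dx\,dy$.

First let $|t|\le\frac12$. By Lemma 5.2, $0\le g/M_n(t)\le(1-u)^{-1/2}$, and $g/M_n(t)\to(1-u)^{-1/4}$ as $n\to\infty$ and $t\to0$. Thus $Q(t)/(NM_n(t))$ is bounded, and tends to $I(f)$ in the same limit. Rescale $t$ by $\sqrt{\log n}$ and use (5.8) and dominated convergence. The contribution of this range to (3.5) is asymptotic to

$$\frac1{4\pi}\cdot4h\cdot\frac{I(f)\,Nn^{-1/4}}{\mathcal G(3/2)^2}\sqrt{\frac\pi{\log n}},$$

which is the asserted expression.

Let $Q_1$ denote $Q$ for $f\equiv1$. Since $g\ge0$, we have $|Q|\le\|f\|_\infty Q_1$. For fixed $t_0$ and $\frac12\le|t|\le t_0$, we have $\sigma\ge\frac12$, and

$$Q_1(t)=N\sum_k\frac{q_k}{k+1}\le CNn^{-\sigma}\sum_{k\le n}(k+1)^{\sigma-2}+\frac Nn=O(N^{1/2}\log N).$$

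This range is negligible. Finally, Lemma 3.3, applied to $Q_1$ with $d=\frac12$, bounds the contribution of $|t|\ge t_0$ by $Ct_0^{-1}N^{3/4}/\sqrt{\log N}$, with $C$ independent of $t_0$. Let $t_0\to\infty$. ∎

### 5.2. The circular ensembles

We write $F\asymp F'$ if the ratio lies between two positive constants.

**THEOREM 5.3.** *Let $R$ be the circle, fix $\beta>0$, and let $f$ be bounded. Then*

$$V\asymp\begin{cases}N^{1-\beta/4}/\sqrt{\log N},&\beta<4,\\ \sqrt{\log N},&\beta=4,\\ 1,&\beta>4.\end{cases}\tag{5.9}$$

*If $\beta<4$, or if $b(z)=1$ for some finite $z$, then $\mu^*\asymp V$. In the remaining cases $V\le\mu^*=O(\log N)$.*

We use the representation of Killip and Nenciu [13] and Killip and Stoiciu [14], as stated in [16, § 1.2] with the indices shifted by one. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent rotation invariant variables in the unit disk, with $\Pr\{|\varepsilon_k|^2\ge u\}=(1-u)^{\beta k/2}$. Let $\eta$ be independent of them and uniform on the circle. Starting from $\Pi_1=1$ and $B_1(z)=z$, define for $|z|=1$

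$$\Pi_{k+1}=\Pi_k\,(1-\varepsilon_kB_k),\qquad B_{k+1}=zB_k\,\frac{\overline{1-\varepsilon_kB_k}}{1-\varepsilon_kB_k}.$$

Then $\Pi_k$ is a polynomial of degree less than $k$, whose law is invariant under rotation of $z$. The polynomial $\Pi=\Pi_n(1-\eta B_n)$ has the law of $\prod_i(1-z\bar x_i)$ for the $n$-point ensemble (5.1).

Put

$$p_k(x)=\frac{|\Pi_k(x)|^\beta}{E|\Pi_k(1)|^\beta},\qquad g_k(s,\theta)=E\big[p_k(e^{i\theta})^s\,p_k(1)^{1-s}\big].$$

**LEMMA 5.4.** *Let $0<|\theta|\le\pi$, $r=2+n|\theta|$, and $\kappa=\beta s(1-s)$. With constants depending only on $\beta$,*

(i) *$g_n(s,\theta)\asymp r^{-\kappa}$ for $\frac14\le s\le\frac34$;*

(ii) *$|g_n(s,\theta)|\le Cr^{-\kappa}$ for $s=\frac12+it$ with $\beta t^2\le\frac12$.*

*Proof.* Note that $\kappa$ is real and positive in both cases. Write $e^{i\psi_k}=B_k(e^{i\theta})/B_k(1)$. Given the past, $\varepsilon=\varepsilon_kB_k(1)$ has the law of $\varepsilon_k$. We have $\psi_1=\theta$, and if $\psi_k=\psi$, then $\psi_{k+1}=\psi+\theta+\Delta$, where $\Delta=2\arg(1-\varepsilon)-2\arg(1-\varepsilon e^{i\psi})$. Hence $g_n=(L_1\cdots L_{n-1}1)(\theta)$, where

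$$L_k\varphi(\psi)=\frac{E\big[\,|1-\varepsilon e^{i\psi}|^{\beta s}\,|1-\varepsilon|^{\beta(1-s)}\,\varphi(\psi+\theta+\Delta)\big]}{E|1-\varepsilon|^\beta}.$$

By Hölder's inequality, $L_k$ has norm at most one for the supremum norm.

For $\varphi=1$ and $\varphi=e^{\pm i\psi}$ the integrand is bounded, and is smooth on $|\varepsilon|\le\frac12$, uniformly in the parameters. Rotation invariance removes all nonconstant Taylor terms of degree at most three except $|\varepsilon|^2$. For $\varphi=1$ that term has coefficient $\beta^2/4-\beta\kappa(1-\cos\psi)/2$. In the denominator it has coefficient $\beta^2/4$. Also $E|\varepsilon|^2=2/(\beta k)+O(k^{-2})$ and $E|\varepsilon|^4=O(k^{-2})$. Therefore

$$L_k1=1-\frac\kappa k(1-\cos\psi)+O(k^{-2}),\qquad L_ke^{\pm i\psi}=e^{\pm i(\psi+\theta)}+O(k^{-1}).\tag{5.10}$$

We remove the cosine by a corrector, in the spirit of the averaging in [14]. Let $\chi(\psi)=\kappa\operatorname{Re}\big(e^{i\psi}/(1-e^{i\theta})\big)$ and $\varphi_k=1+\chi/k$. Since $\chi(\psi)-\chi(\psi+\theta)=\kappa\cos\psi$, (5.10) gives

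$$L_k\varphi_{k+1}=(1-\kappa/k)\varphi_k+e_k,\qquad\|e_k\|\le\frac C{k^2|\theta|}.\tag{5.11}$$

Let $k_0=\lceil C_0/|\theta|\rceil$. Choose $C_0$ so large that for $k\ge k_0$ we have $\frac12\le\varphi_k\le\frac32$, $\kappa/k\le\frac14$, and the bound on $\|e_k\|$ is at most $\frac18$.

For real $s$ the operators are positive, and $L_k\varphi_{k+1}$ lies between the functions $(1-\kappa/k\pm2\|e_k\|)\varphi_k$. Since $\sum_{k\ge k_0}\|e_k\|$ is bounded,

$$L_{k_0}\cdots L_{k-1}1\asymp(k_0/k)^\kappa\qquad\text{for }k\ge k_0,\tag{5.12}$$

uniformly in $\psi$.

For $s=\frac12+it$, the operators are dominated in modulus by those for $s=\frac12$. So $\|L_{k_0}\cdots L_{k-1}\|\le C(k_0/k)^{\beta/4}$. Iterating (5.11), we obtain for $n\ge k_0$

$$\|L_{k_0}\cdots L_{n-1}\varphi_n\|\le C\Big(\frac{k_0}n\Big)^\kappa+C\sum_{k=k_0}^{n-1}\Big(\frac kn\Big)^\kappa\Big(\frac{k_0}k\Big)^{\beta/4}\frac{k_0}{k^2}\le C'\Big(\frac{k_0}n\Big)^\kappa,$$

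because $\kappa-\beta/4\le\frac12$. Replacing $\varphi_n$ by $1$ makes an error of at most $C(k_0/n)^{1+\beta/4}$, which is no larger in order. Now $n/k_0\asymp r$ when $n\ge k_0$, and $r$ is bounded when $n<k_0$. As every $L_k$ has norm at most one, both upper bounds follow.

For the lower bound in (i), it suffices by (5.12) to show that $g_k\ge c$ for $k\le k_0$. Suppose first that $k|\theta|\le1$. By Cauchy's estimate and subharmonicity, $|\Pi_k(e^{i\theta})-\Pi_k(1)|^\beta$ is at most $C(k|\theta|)^\beta$ times the average of $|\Pi_k|^\beta$ over the disk $|z-1|\le3/k$.

For a polynomial of degree at most $k$, the mean of its modulus to the power $\beta$ over a centered circle of radius at most $1+3/k$ is at most $e^{3\beta}$ times the mean over the unit circle. This follows from the monotonicity of such means, applied to the polynomial and to its reversal. Rotation invariance therefore gives

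$$E|\Pi_k(e^{i\theta})-\Pi_k(1)|^\beta\le C(k|\theta|)^\beta\,E|\Pi_k(1)|^\beta .$$

Since $\min(|z|,|z'|)^\beta\ge2^{-\beta}|z|^\beta-|z-z'|^\beta$, there is a $c_0>0$ such that $g_k\ge2^{-\beta-1}$ for $k\le k_1=\max\{1,\lfloor c_0/|\theta|\rfloor\}$; recall that $g_1=1$. Finally $L_j1\ge e^{-C/j}$, by (5.10) for large $j$ and by continuity and positivity for the others. As $k_0/k_1$ is bounded, $g_k\ge c$ for all $k\le k_0$. ∎

*Proof of Theorem 5.3.* The assertions about $\mu^*$ follow from (5.9) and Theorem 3.1. Put $p(x)=|\Pi(x)|^\beta/E|\Pi(1)|^\beta$. By Proposition 1.1,

$$V=\frac N2\iint E\,G\big(f(x)p(y),\,f(y)p(x)\big)\,dx\,dy.\tag{5.13}$$

Write $y=xe^{i\theta}$ and $r=2+n|\theta|$.

*Upper bound.* Replace $f$ by $\|f\|_\infty$ in (5.13). The average of $p$ over $\eta$ is $p_n$, so by Jensen's inequality we may also replace $p$ by $p_n$. The function

$$\tilde Q(t)=N\iint g_n(s,\theta)\,dx\,dy=N\,E\Big|\int p_n(x)^s\,dx\Big|^2,\qquad s=\tfrac12+it,$$

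satisfies the hypotheses of Lemma 3.3. Use (3.4), Lemma 3.3 with $t_0=0$ and $d=(2\beta)^{-1/2}$, and Lemma 5.4(ii). We obtain

$$V\le CN\int_0^\pi\!\!\int_{-d}^dr^{-\beta/4-\beta t^2}\,dt\,d\theta\le C'\int_2^{2+\pi n}\frac{r^{-\beta/4}}{\sqrt{\log r}}\,dr .$$

This has the order stated in (5.9).

*Lower bound.* Choose a set $R'$ of positive measure on which $f$ is bounded away from zero. At the cost of a constant factor, replace $f$ in (5.13) by the indicator of $R'$. There is a $\theta_0>0$ such that $R'\cap e^{i\theta}R'$ has at least half the measure of $R'$ for $|\theta|\le\theta_0$.

For real $s\in[\frac14,\frac34]$, averaging over $\eta$ contributes a factor which is positive and continuous in $(s,\psi_n)$. Hence, by Lemma 5.4(i),

$$g(s;x,y)=E\big[p(y)^sp(x)^{1-s}\big]\asymp r^{-\beta s(1-s)}.\tag{5.14}$$

By Schwarz's inequality, $E\min\{p(x),p(y)\}\ge\frac12g(\frac12;x,y)^2$. Restricting (5.13) to $|\theta|\le1/n$ and using (1.2), we get $V\ge c$. This settles the case $\beta>4$.

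For $\beta\le4$, put $\ell=\log(p(y)/p(x))$ and $d'=(\log N)^{-1/2}$. Since $(d'\ell)^2\le e^{d'\ell}+e^{-d'\ell}$, (5.14) at $s=\frac12\pm d'$ gives, for large $N$,

$$E\big[\sqrt{p(x)p(y)}\,\ell^2\big]\le Cr^{-\beta/4}\log N .$$

As $\cos t\ell\ge1-t^2\ell^2/2$, there is a $c_1>0$ such that

$$\operatorname{Re}g(\tfrac12+it;x,y)\ge c\,r^{-\beta/4}\qquad\text{for }|t|\le c_1/\sqrt{\log N}.$$

Now insert (3.4) into (5.13). For every $t$ we have $\iint_{R'\times R'}g=E|\int_{R'}p^s|^2\ge0$, so the other values of $t$ may be discarded. Since $|J(t)|^2\to h$ as $t\to0$,

$$V\ge\frac{cN}{\sqrt{\log N}}\int_0^{\theta_0}(2+n\theta)^{-\beta/4}\,d\theta .$$

This has the order stated in (5.9), both for $\beta<4$ and for $\beta=4$. ∎

## 6. Remarks

The plans of Theorems 3.1 and 4.1 complete a sweep before they investigate any contact. They are asymptotically optimal when investigation dominates the search time. We have not found an exactly optimal plan when the two kinds of effort cost comparable amounts. In particular, for $\beta\ge4$ and $b(z)=1-e^{-z}$, Theorem 5.3 places $\mu^*$ only between (5.9) and a multiple of $\log N$.

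On the sphere we have treated only $\beta=2$. The decay of $\gamma$ predicted in [9], combined with Theorem 3.2, suggests that the exponent is $1-\beta/8$ for $\beta<8$, with a transition at $\beta=8$. This remains a conjecture.

## REFERENCES

[1] E. ARIKAN, *An inequality on guessing and its application to sequential decoding*, IEEE Trans. Inform. Theory, 42 (1996), pp. 99–105.

[2] R. CHHAIBI, T. MADAULE AND J. NAJNUDEL, *On the maximum of the CβE field*, Duke Math. J., 167 (2018), pp. 2243–2345.

[3] D. J. DALEY AND D. VERE-JONES, *An Introduction to the Theory of Point Processes*, vol. II, 2nd ed., Springer, New York, 2008.

[4] J. M. DOBBIE, *Some search problems with false contacts*, Operations Res., 21 (1973), pp. 907–925.

[5] J. FARAUT AND A. KORÁNYI, *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.

[6] P. J. FORRESTER AND N. E. FRANKEL, *Applications and generalizations of Fisher–Hartwig asymptotics*, J. Math. Phys., 45 (2004), pp. 2003–2028.

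[7] S. GHOSH AND J. LEBOWITZ, *Number rigidity in superhomogeneous random point fields*, J. Stat. Phys., 166 (2017), pp. 1016–1027.

[8] S. GHOSH AND Y. PERES, *Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues*, Duke Math. J., 166 (2017), pp. 1789–1858.

[9] S. M. GIRVIN AND A. H. MACDONALD, *Off-diagonal long-range order, oblique confinement, and the fractional quantum Hall effect*, Phys. Rev. Lett., 58 (1987), pp. 1252–1255.

[10] J. C. GITTINS, *Bandit processes and dynamic allocation indices*, J. Roy. Statist. Soc. Ser. B, 41 (1979), pp. 148–177.

[11] A. E. HOLROYD AND T. SOO, *Insertion and deletion tolerance of point processes*, Electron. J. Probab., 18 (2013), no. 74.

[12] A. T. JAMES, *Distributions of matrix variates and latent roots derived from normal samples*, Ann. Math. Statist., 35 (1964), pp. 475–501.

[13] R. KILLIP AND I. NENCIU, *Matrix models for circular ensembles*, Int. Math. Res. Not., (2004), pp. 2665–2701.

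[14] R. KILLIP AND M. STOICIU, *Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles*, Duke Math. J., 146 (2009), pp. 361–399.

[15] M. KRISHNAPUR, *From random matrices to random analytic functions*, Ann. Probab., 37 (2009), pp. 314–346.

[16] G. LAMBERT AND J. NAJNUDEL, *Subcritical multiplicative chaos and the characteristic polynomial of the CβE*, arXiv:2407.19817.

[17] A. LENARD, *Momentum distribution in the ground state of the one-dimensional system of impenetrable bosons*, J. Math. Phys., 5 (1964), pp. 930–943.

[18] H. I. LIOU, H. S. CAMARDA AND F. RAHN, *Application of statistical tests for single-level populations to neutron-resonance-spectroscopy data*, Phys. Rev. C, 5 (1972), pp. 1002–1015.

[19] J. P. MCCRAY, *Optimal semi-adaptive search with false targets*, Master's thesis, Naval Postgraduate School, Monterey, 2017.

[20] O. PENROSE AND L. ONSAGER, *Bose–Einstein condensation and liquid helium*, Phys. Rev., 104 (1956), pp. 576–584.

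[21] K. C. SEVCIK, *Scheduling for minimum total loss using service time distributions*, J. Assoc. Comput. Mach., 21 (1974), pp. 66–75.

[22] L. D. STONE, *Theory of Optimal Search*, Academic Press, New York, 1975.

[23] L. D. STONE AND J. A. STANSHINE, *Optimal search using uninterrupted contact investigation*, SIAM J. Appl. Math., 20 (1971), pp. 241–263.

[24] L. D. STONE, J. A. STANSHINE AND C. A. PERSINGER, *Optimal search in the presence of Poisson-distributed false targets*, SIAM J. Appl. Math., 23 (1972), pp. 6–27.

[25] C. WEBB AND M. D. WONG, *On the moments of the characteristic polynomial of a Ginibre random matrix*, Proc. London Math. Soc., 118 (2019), pp. 1017–1056.
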